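# WHAT A PREDICTABLE EQUILIBRIUM COSTS: OPTIMAL DECISION LAYERS FOR STRATEGIC DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equilibrium certificates for strategic decision-focused learning assume that the agents' effort game is strongly monotone. The designer can enforce this assumption by smoothing the decision layer, but smoothing creates regret. We determine how much. On every convex decision set in the unit cube, a Euclidean projection with bounded input noise makes the game strongly monotone, at regret proportional to the set's $\ell_1$ diameter. Conversely, any layer whose pure equilibria can be selected continuously has regret at least proportional to the VC dimension of the feasible decisions. The two bounds match in order for all packing constraints, all matroid bases, and assignment. For selecting $k$ of $N$ agents with quadratic effort costs, the optimal regret is $Nc(k/N)+o(N)$ for an explicit function $c$. Standard layers are not optimal. Quadratic regularization fails at every strength. On a problem with optimal regret $\Theta(k)$, the best Gibbs layer pays $\Theta(k^{3/2})$ and the best Gaussian-perturbed optimizer pays $\Theta(k^{5/4})$.

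## 1 INTRODUCTION

Decision-focused learning (DFL) often replaces a discrete optimizer by a smooth layer in order to obtain gradients. When the people being scored can respond, a deployed layer also sets the rules of a game. Anonymous (2027) certifies decision improvement in this setting. The equilibrium certificate of that paper (its Theorem 4.2) assumes a strongly monotone game, and its loss is regret against the unregularized oracle. Both objects depend on the layer, and they pull in opposite directions.

A loan quota shows the conflict. If the lender funds exactly the highest scores, an applicant at the margin gains a whole loan from a tiny effort, and a pure equilibrium may not exist. If the lender draws applicants uniformly, the response is trivial to predict but the scores are wasted. We ask: *what is the least regret of a layer under which the strategic response is predictable, and which layer attains it?*

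For normalized effort games on $\mathcal S=\operatorname{conv}\mathcal F$, with $\mathcal F\subseteq\{0,1\}^q$, we prove that this least regret satisfies

$$\frac{\operatorname{vc}(\mathcal F)}{20}\le \operatorname{Price}(\mathcal S)\le 2\sqrt\pi\,\operatorname{diam}(\mathcal S).$$

The upper bound delivers strong monotonicity. The lower bound asks only for a continuous selection of equilibria, and it assumes no symmetry, monotonicity, or smoothness of the layer.

**Contributions.**

- **The optimal order.** One layer enforces strong monotonicity on every decision set, including with vector actions, spillovers, and nonlinear predictors. Its regret is optimal up to a universal constant for packing, matroid, and assignment constraints.
- **The sharp constant for quotas.** We find the optimal regret per agent in large cohorts. A correction of the capped quadratic rule $z_i=\min\{1,(x_i-\lambda)_+^2/2\}$ approaches it and has a unique pure equilibrium in every finite cohort.
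- **Separations from standard layers.** Quadratic regularization, Gibbs smoothing, and Gaussian perturbation each miss the optimal order, however they are tuned.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the results, Section 5 covers computation, and Section 6 gives the limits. All proofs are in the appendix.

## 2 Related Work

**Smooth decision layers.** Common layers use quadratic regularization (Niculae et al., 2018; Wilder et al., 2019) or random perturbation (Berthet et al., 2020). Paulus et al. (2020) combine regularization and perturbation for gradient estimation, and our general layer is the mean of such a combination. Its analysis uses the integration by parts familiar from randomized smoothing (Duchi et al., 2012). The equilibrium guarantee and its optimality are what we add.

Epasto et al. (2020) and Goldberg et al. (2026) study regret under a Lipschitz constraint, for one and for $k$ winners respectively. The latter show that Euclidean projection is nearly minimax for that constraint. Our requirement is different, and Euclidean projection never meets it. The uncapped quadratic rule is the 1.5-entmax map of Peters et al. (2019).

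**Noise and competition.** The need for sufficient noise to support pure equilibria in tournaments goes back to Lazear & Rosen (1981). Morgan et al. (2018), Letina et al. (2023), and Valvassori Bolgè (2026) study how contest precision and allocation rules affect effort and the designer's payoff. Randomization and noisy responses also appear in strategic classification and ranking (Braverman & Garg, 2020; Jagadeesan et al., 2021; Liu et al., 2022).

The closest equilibrium result is due to Sahoo & Wager (2022). They show that enough Gaussian noise gives a unique mean-field threshold under a capacity constraint. One step of our quota proof adapts their observation that the threshold's derivative is a convex combination of individual derivatives. We optimize over all rules, allow combinatorial constraints, and treat exact Nash equilibria of finite games.

## 3 Problem Setup: Regret of a Predictable Layer

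**Running example: two programs, one sponsor.** Two programs have disjoint applicant sets $A$ and $B$, each of size $k$. A sponsor chooses one program and funds any subset of its applicants. Let $\mathcal F_k\subset\{0,1\}^{2k}$ contain the vectors supported within $A$ or within $B$, and let $\mathcal S_k=\operatorname{conv}\mathcal F_k$. Applicants work harder when their program is likely to be chosen, which makes it still more likely to be chosen. A layer must control this feedback.

Let $\mathcal S\subseteq[0,1]^q$ be nonempty, compact, and convex, with $\ell_1$ diameter $\operatorname{diam}(\mathcal S)$. We work with scores $x=-\widehat c$, the negatives of predicted costs. A *layer* is any map $z:\mathbb R^q\to\mathcal S$. Fractional outputs represent the marginals of a lottery. Define

$$r_z(x)=\max_{s\in\mathcal S}x^\top s-x^\top z(x),\qquad R(z)=\sup_x r_z(x).$$

This is the regret caused by the layer itself. If the true cost is $c$, oracle regret is at most $R(z)+\operatorname{diam}(\mathcal S)\|c-\widehat c\|_\infty$.

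The *basic game* has baseline scores $b\in\mathbb R^q$ and valuations $v\in[0,1]^q$. Agent $i$ chooses effort $a_i\ge0$ and receives

$$v_i z_i(b+a)-a_i^2/2.$$

The layer sees only $b+a$. Throughout, equilibrium means pure Nash equilibrium. Effort above $\sqrt2$ is strictly worse than zero effort, so all equilibria lie in $[0,\sqrt2]^q$.

A layer is **predictable** if, for every $v$, there is a continuous map $b\mapsto a^*(b)$ that selects an equilibrium. Set

$$\operatorname{Price}(\mathcal S)=\inf\{R(z):z\text{ is predictable}\}.$$

A continuous layer with a unique equilibrium for every $(b,v)$ is predictable, because its equilibrium map is bounded and has a closed graph. In particular, a $C^1$ layer is predictable if it makes all basic games strongly monotone.

For $\mathcal F\subseteq\{0,1\}^q$, a coordinate set $I$ is *shattered* if every vector in $\{0,1\}^I$ is the restriction of a member of $\mathcal F$. The largest size of such a set is $\operatorname{vc}(\mathcal F)$.

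## 4 The Price of Predictability

We first derive a constraint on all predictable layers (Lemma 4.1) and the resulting lower bound (Theorem 4.2). A general construction follows (Theorem 4.3). We then sharpen both bounds for quotas (Theorem 4.5) and compare standard layers (Theorem 4.6).

### 4.1 Continuous responses limit the slope of a layer

**Lemma 4.1 (Square-root slope bound).** *Let $z$ be predictable. For each $v$ and each continuous equilibrium selection, the map $b\mapsto b+a^*(b)$ is onto $\mathbb R^q$. Moreover, for all $x$, $i$, and $t\ge0$,*

$$\sqrt{2z_i(x+te_i)}\le\sqrt{2z_i(x)}+t. \tag{1}$$

Every score vector therefore occurs in some equilibrium. Hence $R(z)$ equals the worst-case regret *at equilibrium*, and our lower bounds concern outcomes that agents actually produce.

**Theorem 4.2 (Lower bound for all layers).** *If $\mathcal S=\operatorname{conv}\mathcal F$ with $\mathcal F\subseteq\{0,1\}^q$, then $\operatorname{Price}(\mathcal S)\ge\operatorname{vc}(\mathcal F)/20$.*

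### 4.2 Strong monotonicity on every decision set

Fix $s_0\in\mathcal S$. Let $\xi_1,\dots,\xi_q$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. The *perturbed projection* is

$$z_{\sigma,\tau}(x)=\mathbb E\,\operatorname{Proj}_{\mathcal S}\Big(s_0+\frac{x+\sigma\xi}{\tau}\Big). \tag{2}$$

We analyze it in a larger class of games. Agent $i$ chooses a vector $a_i$ from a nonempty closed convex set and receives $\mathbf v_i^\top z(x(a))-\psi_i(a_i)$. The score map $x(a)$ combines the causal effects of actions with the predictor. Write $u^i$ for a profile $u$ with all blocks except the $i$th set to zero. Assume that $x$ and the $\psi_i$ are $C^2$ near the action sets and that, for constants $\mu,V,L>0$ and $K\ge0$:

- $\nabla^2\psi_i\succeq\mu I$.
- The vectors $\mathbf v_i$ are pairwise orthogonal, with $\|\mathbf v_i\|_2\le V$.
- $\|Dx\|_{\rm op}\le L$ and $\sum_i\|D^2x[u^i,u]\|_2\le K\|u\|_2^2$ for all $u$.

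Orthogonality holds when each agent values only her own coordinates of the decision. If her scores depend only on her own action, $L$ and $K$ are the largest individual slope and curvature. The pseudogradient $F$ stacks the negative own-payoff gradients.

**Theorem 4.3 (Universal strongly monotone layer).** *Take $\sigma=L\sqrt{\pi V/\mu}$ and $\tau=2\sigma+2VK/\mu$. Under $z_{\sigma,\tau}$, every game above satisfies*

$$\langle F(a)-F(a'),a-a'\rangle\ge\tfrac\mu2\|a-a'\|_2^2$$

*and has a unique equilibrium. The layer's regret obeys*

$$R(z_{\sigma,\tau})\le\Big(2L\sqrt{\pi V/\mu}+VK/\mu\Big)\operatorname{diam}(\mathcal S).$$

*In particular, $\operatorname{Price}(\mathcal S)\le2\sqrt\pi\operatorname{diam}(\mathcal S)$.*

The tuning uses neither the constraints nor the number of agents. The key estimate is that the Jacobian of (2) is Lipschitz in *Frobenius* norm with a dimension-free constant. This norm controls the sum of all agents' interactions at once.

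**Corollary 4.4 (Matching orders).** *Let $\mathcal F$ be any downward-closed family, the bases of any matroid, or the $n\times n$ permutation matrices with $n\ge2$. For $\mathcal S=\operatorname{conv}\mathcal F$,*

$$\operatorname{diam}(\mathcal S)/80\le\operatorname{Price}(\mathcal S)\le2\sqrt\pi\operatorname{diam}(\mathcal S).$$

### 4.3 The sharp constant for quotas

Let $\mathcal Q_{N,k}=\{s\in[0,1]^N:\sum_i s_i=k\}$. Corollary 4.4 gives a price of order $\min\{k,N-k\}$. For $0<\rho<1$, define

$$H_\rho(p)=\sqrt{2p}-\sqrt{\frac{2\rho(1-p)}{1-\rho}},\qquad c(\rho)=\max_{\rho\le p\le1}\rho(1-p)H_\rho(p).$$

**Theorem 4.5 (Optimal regret per agent).** *For all integers $1\le k<N$,*

$$\operatorname{Price}(\mathcal Q_{N,k})\ge Nc(k/N)-\sqrt N/2.$$

*For every $\varepsilon\in(0,1)$ there is $N_0$ such that, whenever $N\ge N_0$ and $1\le k<N$, some smooth layer satisfies*

$$R(z)\le N\{c(k/N)+5\sqrt\varepsilon\}$$

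*and has a unique equilibrium in every basic game. Its equilibrium scores are $(8/\varepsilon)$-Lipschitz in $b$ for the $\ell_\infty$ norm. Consequently, $\operatorname{Price}(\mathcal Q_{N,k})=Nc(k/N)+o(N)$, uniformly in $k$.*

For example, $c(1/2)\approx0.0648$, and $c(\rho)/\rho\to(2/3)^{3/2}$ as $\rho\to0$.

The construction starts from the steepest curve allowed by (1),

$$g_0(y)=\min\{1,y_+^2/2\}.$$

We would like to use $z_i=g_0(x_i-\lambda)$, with $\lambda$ filling the quota. The difficulty is that even a large cohort may have only a few agents near the threshold, and each of them can then move it substantially. Our layer passes gradually to a logistic rule in that case. Because few agents are near the threshold, this costs only $O_\varepsilon(\sqrt N)$ regret.

### 4.4 Standard layers overpay

For $\mathcal S=\operatorname{conv}\mathcal F$, consider three families:

- A *regularized layer* maximizes $x^\top s-\tau\Omega(s)$ over $\mathcal S$.
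- A *Gibbs layer* returns the mean of the law on $\mathcal F$ proportional to $e^{x^\top s/\tau}$.
- A *Gaussian layer* returns $\mathbb E z^*(x+\sigma\xi)$, where $z^*$ is the exact optimizer and $\xi\sim\mathcal N(0,I)$.

**Theorem 4.6 (Tight separations).**

*(i) Suppose $|\mathcal F|\ge2$ and $\Omega$ is strictly convex with Lipschitz gradient on $\mathcal S$. The regularized layer is not predictable for any $\tau>0$.*

*(ii) On $\mathcal S_k$, as $k\to\infty$, the infimum of the regret is $\Theta(k^{3/2})$ over predictable Gibbs layers and $\Theta(k^{5/4})$ over predictable Gaussian layers.*

Table 1: **Regret needed for predictability in the running example.**

| Layer | Regret after optimal tuning |
|---|---|
| Quadratic regularization | Never predictable |
| Gibbs | $\Theta(k^{3/2})$ |
| Gaussian perturbation | $\Theta(k^{5/4})$ |
| Perturbed projection | $\Theta(k)$ |
| Best possible layer | $\Theta(k)$ |

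## 5 Computing the Layers

Deploying (2) does not require evaluating its expectation. Announce the rule, collect the scores, draw one noise vector, and compute one projection. Then draw a feasible discrete decision whose mean is that projection. The resulting marginals are exactly $z_{\sigma,\tau}(x)$, so the guarantee has no Monte Carlo error. The quota layer requires two monotone scalar root searches, specified in Appendix C.

## 6 Discussion

Strong monotonicity can be enforced by design, given bounds on valuations, effort curvature, and the score map. For the constraints in Corollary 4.4, it costs at most a constant factor more than a continuous equilibrium selection.

The lower bounds price continuity rather than existence. On the cube, accepting every nonnegative score has zero regret and admits equilibria, but responses jump. We assume payoffs linear in the allocation and do not treat mixed equilibria. Regret is measured against the post-response oracle, so it does not count any value created by effort.

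Two questions remain open. The first is the sharp constant per slot when $k=o(N)$, where we know only the order. The second is the order of the price when the VC dimension is much smaller than the diameter.

## A Proofs of the Lower Bounds

*Proof of Lemma 4.1.* Fix $x$. The continuous map $a\mapsto a^*(x-a)$ sends $[0,\sqrt2]^q$ into itself. Brouwer's theorem gives a fixed point $a$. With $b=x-a$, we have $x=b+a^*(b)$.

Apply this with $v=\mathbf 1$. Deviating to zero effort gives a nonnegative payoff, so $a_i\le\sqrt{2z_i(x)}$. Deviating to $a_i+t$ is unprofitable, so

$$z_i(x+te_i)\le z_i(x)+a_it+t^2/2\le\tfrac12\big(\sqrt{2z_i(x)}+t\big)^2.\qquad\square$$

*Proof of Theorem 4.2.* We average over a hypercube, as in Assouad's method. Let $I$ be a largest shattered set and put $\Delta=\sqrt2/3$. Draw $x_i=\pm\Delta/2$ independently and uniformly for $i\in I$, and set the other scores to zero. Shattering makes the oracle value $\sum_i(x_i)_+$.

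Let $z_i^\pm$ be the value of $z_i$ when $x_i$ is set to $\pm\Delta/2$ and the other scores are unchanged. Then

$$\mathbb E r_z(x)=\frac\Delta4\sum_{i\in I}\mathbb E(1-z_i^++z_i^-).$$

Put $u=\sqrt{2z_i^+}\le\sqrt2$. By (1),

$$z_i^+-z_i^-\le\tfrac12\{u^2-(u-\Delta)_+^2\}\le1-\tfrac12(\sqrt2-\Delta)^2,$$

because the middle expression is nondecreasing in $u$. Thus

$$R(z)\ge|I|\,\Delta(\sqrt2-\Delta)^2/8=\sqrt2\,|I|/27\ge|I|/20.\qquad\square$$

*Proof of the lower bound in Theorem 4.5.* Put $\rho=k/N$. Let $p_*$ attain $c(\rho)$, and set $\Delta=H_\rho(p_*)\in(0,\sqrt2]$. Draw $x_i=\Delta B_i$ with independent $B_i\sim\operatorname{Bernoulli}(\rho)$. Define

$$p=\frac1N\sum_i\mathbb E[z_i\mid B_i=1],\qquad p'=\frac1N\sum_i\mathbb E[z_i\mid B_i=0].$$

The quota gives $\rho p+(1-\rho)p'=\rho$. Take the $L^2$ norm of (1) over a uniform index $i$ and the other agents' scores. Minkowski's inequality yields $\sqrt{2p}\le\sqrt{2p'}+\Delta$, which says $H_\rho(p)\le H_\rho(p_*)$. Since $H_\rho$ is strictly increasing, $p\le p_*$.

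The layer's expected value is $\Delta kp$. With $M=\sum_iB_i$, the oracle's expected value is

$$\Delta\,\mathbb E\min\{k,M\}=\Delta\big(k-\tfrac12\mathbb E|M-k|\big)\ge\Delta\big(k-\sqrt N/4\big).$$

Subtracting gives $R(z)\ge\Delta k(1-p_*)-\Delta\sqrt N/4\ge Nc(\rho)-\sqrt N/2$. $\square$

## B Proofs for the Perturbed Projection

**Lemma B.1 (Frobenius smoothness).** *The layer $z=z_{\sigma,\tau}$ is $C^2$ and satisfies*

$$\|Dz\|_{\rm op}\le\frac1\tau,\qquad \|Dz(x)-Dz(x')\|_F\le\frac{\pi}{\sigma\tau}\|x-x'\|_2,\qquad R(z)\le\Big(\sigma+\frac\tau2\Big)\operatorname{diam}(\mathcal S).$$

*Proof.* The map $\Pi(x)=\operatorname{Proj}_{\mathcal S}(s_0+x/\tau)$ is $(1/\tau)$-Lipschitz, and so is its average $z$. The noise density $f$, extended by zero, is $C^1$ with compact support. Hence $Dz$ is the convolution of the bounded weak derivative $D\Pi$ with a compactly supported $C^1$ kernel, and $z$ is $C^2$.

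Put $\zeta_j=-f'(\xi_j)/f(\xi_j)=\pi\tan(\pi\xi_j/2)$. These variables are independent and centered, with

$$\mathbb E\zeta_j^2=\pi^2\int_{-1}^1\sin^2(\pi t/2)\,dt=\pi^2.$$

Differentiating the kernel gives $Dz(x)=\sigma^{-1}\mathbb E[\Pi(x+\sigma\xi)\zeta^\top]$. The variables $\zeta_j/\pi$ are orthonormal. For any square-integrable random vector $Y$, Bessel's inequality in each row therefore gives

$$\|\mathbb E[Y\zeta^\top]\|_F^2\le\pi^2\,\mathbb E\|Y\|_2^2.$$

Taking $Y=\Pi(x+\sigma\xi)-\Pi(x'+\sigma\xi)$ proves the second bound.

Finally, $\widehat s=\Pi(x+\sigma\xi)$ maximizes $(x+\sigma\xi)^\top s-\frac\tau2\|s-s_0\|_2^2$. For every $s\in\mathcal S$,

$$x^\top(s-\widehat s)\le\sigma\|s-\widehat s\|_1+\tfrac\tau2\|s-s_0\|_2^2.$$

Inside the unit cube, $\|s-s_0\|_2^2\le\|s-s_0\|_1$. Taking expectations proves the third bound. $\square$

*Proof of Theorem 4.3.* Fix an action profile and a direction $u$. Let $M$ be the derivative of the matrix $Dz$ in the score direction $Dx\,u$. Lemma B.1 gives $\|M\|_F\le\pi L\|u\|_2/(\sigma\tau)$. By the chain rule,

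$$u^\top DF\,u=\sum_i u_i^\top\nabla^2\psi_i\,u_i-\Big\langle M,\sum_i\mathbf v_i(Dx\,u^i)^\top\Big\rangle_F-\sum_i\mathbf v_i^\top Dz\,D^2x[u^i,u].$$

Orthogonality of the valuations implies

$$\Big\|\sum_i\mathbf v_i(Dx\,u^i)^\top\Big\|_F^2=\sum_i\|\mathbf v_i\|_2^2\,\|Dx\,u^i\|_2^2\le V^2L^2\|u\|_2^2.$$

Therefore

$$u^\top DF\,u\ge\Big(\mu-\frac{\pi VL^2}{\sigma\tau}-\frac{VK}\tau\Big)\|u\|_2^2=\frac\mu2\|u\|_2^2.$$

Integration along segments gives strong monotonicity. Taking $u$ supported on one block shows that each payoff is concave in the agent's own action. Equilibria are thus exactly the solutions of the variational inequality for $F$. A continuous strongly monotone operator on a nonempty closed convex set has exactly one such solution (Facchinei & Pang, 2003).

Lemma B.1 gives the regret bound. Basic games have $\mathbf v_i=v_ie_i$, $\mu=V=L=1$, and $K=0$, which gives the bound on the price. $\square$

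*Proof of Corollary 4.4.* It suffices to show $\operatorname{vc}(\mathcal F)\ge\operatorname{diam}(\mathcal S)/4$.

In a downward-closed family, a largest member is shattered, and the diameter is at most twice its size.

For a matroid, take bases $B,B'$ at maximum distance, so $|B\setminus B'|=\operatorname{diam}(\mathcal S)/2$. Every subset of $B\setminus B'$ extends to a basis using only elements of $B'$. Hence $B\setminus B'$ is shattered.

For assignment, the diameter is $2n$. Any subset of the $n-1$ entries $(i,i+1)$ divides $\{1,\dots,n\}$ into consecutive runs. Closing each run into a cycle gives a permutation that uses exactly that subset of these entries. They are therefore shattered, and $n-1\ge n/2$. $\square$

## C Construction of the Quota Layer

This section proves the upper bound in Theorem 4.5. Fix $\varepsilon\in(0,1)$. Constants in $O(\cdot)$ and $\asymp$ may depend on $\varepsilon$. They do not depend on $N$, $k$, $x$, $v$, or the parameter $\delta$ below.

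### C.1 Definition

Let $g_1$ be the convolution of $g_0$ with a smooth probability density supported on $[-\varepsilon,\varepsilon]$. Since $g_0(y)-y^2/2$ is concave, $g_1''\le1$. The logistic function $\ell(y)=1/(1+e^{-y})$ satisfies $|\ell''|,|\ell'''|\le\ell'\le1/4$. For $\alpha\in[\varepsilon,1]$, put

$$G(y,\alpha)=(1-\alpha)g_1(y)+\alpha\ell(y).$$

Because $g_1$ equals $\mathbf 1\{y>0\}$ outside a bounded interval,

$$G_y\asymp\ell'(y),\qquad |G_\alpha|+|G_{yy}|+|G_{y\alpha}|+|G-\mathbf 1\{y>0\}|=O(\ell'(y)). \tag{3}$$

Also $G_{\alpha\alpha}=0$ and $G_{yy}\le1-3\varepsilon/4$.

Let $\lambda(x,\alpha)$ be the unique solution of $\sum_iG(x_i-\lambda,\alpha)=k$. Define a smooth count of agents near the threshold by

$$w_i=\ell'(x_i-\lambda(x,1)),\qquad m=\sum_iw_i.$$

Fix a smooth $\chi:\mathbb R\to[\varepsilon,1]$ that equals $1$ on $(-\infty,1]$ and $\varepsilon$ on $[2,\infty)$. For a small $\delta\in(0,1)$, to be chosen depending only on $\varepsilon$, set

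$$\alpha(x)=\chi(\delta\log m),\qquad y_i=x_i-\lambda(x,\alpha(x)),\qquad z_i(x)=G(y_i,\alpha(x)).$$

The layer fills the quota and is smooth by the implicit function theorem. By (3), $\partial_\alpha\lambda=\sum_iG_\alpha/\sum_iG_y=O(1)$. Since $|(\log\ell')'|\le1$, it follows that

$$\ell'(y_i)\asymp w_i. \tag{4}$$

### C.2 Uniqueness and stability

Put $d_i=\partial_iz_i$ and $\Psi_i(x)=x_i-v_id_i(x)$. We show that, everywhere,

$$d_i\ge0,\qquad \partial_id_i<1,\qquad \|D\Psi\,u\|_\infty\ge\frac\varepsilon8\|u\|_\infty. \tag{5}$$

A dot denotes differentiation in a direction $u$ with $\|u\|_\infty=1$. Since $\partial_j\lambda(x,1)=w_j/m$, we have $|\dot w_i|\le2w_i$ and $|\dot m|\le2m$.

**Few agents near the threshold: $\delta\log m<1$.** Here $\alpha=1$ locally. With $\omega_i=w_i/m$, we have $d_i=w_i(1-\omega_i)\ge0$ and

$$|\dot\omega_i|=\omega_i\Big|\sum_{j\ne i}\omega_j\Big(\frac{\dot w_i}{w_i}-\frac{\dot w_j}{w_j}\Big)\Big|\le4\omega_i(1-\omega_i)\le1.$$

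Thus $|\dot d_i|\le3w_i\le3/4$, which proves (5).

**Many agents near the threshold: $\delta\log m\ge1$.** Now $1/m\le\delta$. Put $h_i=\ell''(x_i-\lambda(x,1))$, so that $|h_i|\le w_i$ and $|\dot h_i|\le2w_i$. We have

$$\partial_i\log m=\frac{h_i}m-\frac{w_i}{m^2}\sum_jh_j.$$

This expression and its dot derivative are $O(1/m)$. Consequently $\dot\alpha$, $\partial_i\alpha$, and the dot derivative of $\partial_i\alpha$ are all $O(\delta)$.

Write $P_i=G_y(y_i,\alpha)$ and $Q_i=G_\alpha(y_i,\alpha)$, with sums $P$ and $Q$. By (3) and (4), $P_i\asymp w_i$ and $Q_i=O(w_i)$. Set $\omega_i=P_i/P$ and $\bar u=\sum_i\omega_iu_i$. Differentiating the quota equation gives

$$\dot y_i=u_i-\bar u-(Q/P)\dot\alpha=u_i-\bar u+O(\delta).$$

Hence $\dot P_i,\dot Q_i=O(w_i)$. The same differentiation in direction $e_i$ gives

$$d_i=P_i-\frac{P_i^2}P+\Big(Q_i-\frac{P_iQ}P\Big)\partial_i\alpha.$$

The last two terms and their dot derivatives are $O(\delta w_i)$. Therefore

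$$d_i=P_i(1+O(\delta)),\qquad \dot d_i=G_{yy}(y_i,\alpha)(u_i-\bar u)+O(\delta). \tag{6}$$

Choose $\delta$ so that both $O(\delta)$ terms in (6) have absolute value at most $\varepsilon/8$. Then $d_i>0$. Taking $u=e_i$ gives $\partial_id_i\le1-3\varepsilon/4+\varepsilon/8<1$.

For the last claim in (5), put $\gamma_i=v_iG_{yy}(y_i,\alpha)\le1-3\varepsilon/4$ and $f_i=u_i-\gamma_i(u_i-\bar u)$. Then

$$u_i-\bar u=\frac{f_i-\bar u}{1-\gamma_i},\qquad \sum_i\frac{\omega_i}{1-\gamma_i}(f_i-\bar u)=0.$$

The second identity makes $\bar u$ a convex combination of the $f_i$. The first then gives

$$1=\|u\|_\infty\le\Big(1+\frac8{3\varepsilon}\Big)\|f\|_\infty\le\frac4\varepsilon\|f\|_\infty.$$

By (6), $\|D\Psi\,u-f\|_\infty\le\varepsilon/8$. This completes the proof of (5).

By (5), each payoff is strictly concave in own effort. Since $d_i\ge0$, the first-order conditions, including those at $a_i=0$, are exactly $a_i=v_id_i(b+a)$. Thus $a$ is an equilibrium if and only if $\Psi(b+a)=b$.

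Hadamard's theorem states that a $C^1$ map of $\mathbb R^N$ to itself is a diffeomorphism if its Jacobian has a uniformly bounded inverse (Ortega & Rheinboldt, 1970). It applies by (5). The equilibrium therefore exists and is unique, and its score vector $\Psi^{-1}(b)$ is $(8/\varepsilon)$-Lipschitz in $\ell_\infty$.

### C.3 Regret

Let $T$ index the $k$ highest scores. Since $\sum_iz_i=k$,

$$r_z(x)=\sum_{i\in T}y_i(1-z_i)-\sum_{i\notin T}y_iz_i. \tag{7}$$

Suppose first that $m<e^{2/\delta}$. Use $\sum_{i\in T}y_i\le\sum_i(y_i)_+$, then (3), (4), and $|y|\ell'(y)=O(\sqrt{\ell'(y)})$. With Cauchy–Schwarz, this gives

$$r_z(x)\le\sum_i|y_i|\,|\mathbf 1\{y_i>0\}-z_i|=O\Big(\sum_i\sqrt{w_i}\Big)=O(e^{1/\delta}\sqrt N).$$

For $N\ge N_0(\varepsilon)$, this is at most $5\sqrt\varepsilon N$.

Otherwise $\alpha=\varepsilon$. Write $g=G(\cdot,\varepsilon)$. Since $g_0$ is $\sqrt2$-Lipschitz, $|g-g_0|\le(1+\sqrt2)\varepsilon$. Hence $|\sqrt{2g}-\sqrt{2g_0}|\le3\sqrt\varepsilon$. The support of the mollifier and the logistic tails give

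$$(1-g(y))(y-\sqrt2)_+\le2\varepsilon,\qquad g(y)(-y)_+\le2\varepsilon.$$

Since $\sqrt{2g_0(y)}$ is $y$ clipped to $[0,\sqrt2]$, we obtain

$$y_i(1-z_i)\le(1-z_i)\sqrt{2z_i}+5\sqrt\varepsilon,\qquad -y_iz_i\le-z_i\sqrt{2z_i}+5\sqrt\varepsilon.$$

Let $p$ and $p'$ be the averages of $z_i$ on $T$ and on its complement, and put $\rho=k/N$. Then $p\ge\rho$ and $(N-k)p'=k(1-p)$. Both $(1-t)\sqrt{2t}$ and $-t\sqrt{2t}$ are concave on $[0,1]$. Jensen's inequality in (7) yields

$$r_z(x)\le k(1-p)\big(\sqrt{2p}-\sqrt{2p'}\big)+5\sqrt\varepsilon N\le N\{c(\rho)+5\sqrt\varepsilon\}.\qquad\square$$

## D Proofs of the Separations

*Proof of Theorem 4.6(i).* Choose $s^0,s^1\in\mathcal F$ and $i$ with $s_i^0=0$ and $s_i^1=1$. Let $\Lambda$ be a Lipschitz constant of $\nabla\Omega$, and put $x^0=\tau\nabla\Omega(s^0)$. Then $z(x^0)=s^0$.

At $x^0+te_i$, the objective equals $ts_i-\tau E(s)$ up to a constant, where

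$$0\le E(s):=\Omega(s)-\Omega(s^0)-\nabla\Omega(s^0)^\top(s-s^0)\le\tfrac\Lambda2\|s-s^0\|_2^2.$$

For small $t>0$, compare the maximizer with $s^0+\frac{t}{\tau\Lambda q}(s^1-s^0)$. This gives $z_i(x^0+te_i)\ge t/(2\tau\Lambda q)$. Inequality (1) would require $z_i(x^0+te_i)\le t^2/2$, a contradiction as $t\downarrow0$. $\square$

*Proof of Theorem 4.6(ii).* Both layers are smooth gradients of convex functions and are symmetric within $A$. Let $x(t)$ equal $t$ on $A$ and zero on $B$. Write $d(t)\ge0$ for the common value of $\partial_iz_i(x(t))$ over $i\in A$.

Suppose the layer is predictable, and take $v=\mathbf 1_A$. By Lemma 4.1, each $x(t)$ is the selected outcome at some baseline. The first-order conditions force that baseline to be $x(t-d(t))$. Hence $t\mapsto t-d(t)$ is injective. It is continuous and $0\le d\le\sqrt2$, so it is increasing. Predictability therefore requires

$$d(t)-d(0)\le t\qquad(t>0). \tag{8}$$

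In the other direction, let $J$ be the Jacobian of $x\mapsto(\partial_iz_i(x))_i$. The pseudogradient of a basic game has Jacobian $I-\operatorname{diag}(v)J$. Thus $\|J\|_{\rm op}\le1/2$ everywhere suffices for strong monotonicity, and hence for predictability.

**Gibbs layers.** Here $\partial_iz_i=z_i(1-z_i)/\tau$. For $i\in A$,

$$z_i(x(\tau u))=\ell(u)\,\frac{(1+e^u)^k}{(1+e^u)^k+2^k-1}.$$

At $u=\theta/k$, this tends to $\ell(\theta/2)/2$. The limit is $1/4$ for $\theta=0$ and lies in $(1/4,1/2)$ for $\theta=1$. Hence $d(\tau/k)-d(0)\ge c_1/\tau$ for large $k$, with an absolute constant $c_1>0$. By (8), $\tau\ge\sqrt{c_1k}$. The same formula gives

$$r_z(x(\tau))\ge\tau k(1-\ell(1))=\Omega(k^{3/2}).$$

Conversely, $J=\tau^{-2}\operatorname{diag}(1-2z)\Sigma$, where $\Sigma$ is the Gibbs covariance. Every feasible vector has squared norm at most $k$, so $\|\Sigma\|_{\rm op}\le k$. Thus $\tau=\sqrt{2k}$ suffices. The Gibbs law maximizes expected score plus $\tau$ times entropy, so its regret is at most $\tau\log|\mathcal F_k|=O(k^{3/2})$.

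**Gaussian layers.** The exact optimizer chooses the program with the larger sum of positive scores and funds its positive-score applicants. For $i\in A$, differentiating the Gaussian density gives

$$\sigma d(\sigma u)=\mathbb E\Big[\xi_i\,\mathbf 1\{u+\xi_i>0\}\,\mathbf 1\Big\{\sum_{j\in A}(u+\xi_j)_+>\sum_{j\in B}(\xi_j)_+\Big\}\Big].$$

Put $u=\theta/\sqrt k$ and $\nu^2=\operatorname{Var}((\xi_i)_+)$, and condition on $\xi_i$. We have $\mathbb E(u+\xi_j)_+=\mathbb E(\xi_j)_++u/2+O(u^2)$. By Lyapunov's central limit theorem, the difference of the two sums, divided by $\sqrt k$, converges in law to $\mathcal N(\theta/2,2\nu^2)$. Dominated convergence gives

$$\sigma d(\sigma\theta/\sqrt k)\longrightarrow\frac1{\sqrt{2\pi}}\,\Phi\Big(\frac\theta{2\sqrt2\,\nu}\Big),$$

where $\Phi$ is the standard normal distribution function. The left side does not depend on $\sigma$. Hence $d(\sigma/\sqrt k)-d(0)\ge c_2/\sigma$ for large $k$, with an absolute constant $c_2>0$. By (8), $\sigma^2\ge c_2\sqrt k$.

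At $x(\sigma)$, an applicant in $A$ is unfunded whenever $\xi_i<-1$. Therefore

$$r_z(x(\sigma))\ge\sigma k\,\Phi(-1)=\Omega(k^{5/4}).$$

Conversely, differentiating the density twice gives, for all vectors $u,w$,

$$u^\top Jw=\sigma^{-2}\,\mathbb E\sum_i z_i^*(x+\sigma\xi)\,u_i\big(\xi_i\,\xi^\top w-w_i\big).$$

We have $\|z^*\|_2^2\le k$ and $\mathbb E(\xi_i\,\xi^\top w-w_i)^2=\|w\|_2^2+w_i^2\le2\|w\|_2^2$. Cauchy–Schwarz yields $\|J\|_{\rm op}\le\sqrt{2k}/\sigma^2$, so $\sigma^2=2\sqrt{2k}$ suffices. Optimality at the perturbed scores bounds the regret by $\sigma\,\mathbb E\|\xi\|_1\le2k\sigma=O(k^{5/4})$. $\square$
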